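# Repeated conditional updating of evidence: a sharp threshold for the disappearance of ignorance

Claude

*Autonomous unpublished manuscript*

## Abstract

The updating strategy of Kulasekere et al. replaces a belief function by a linear combination of itself and its Fagin–Halpern conditional. We study this non-commutative strategy on a finite frame, for streams of set-valued reports that have limiting frequencies and whose weights decay as in proportional inertia updating. Suppose that reports have at most $k$ elements and that, in the coarsening-at-random model fitting the frequencies, every state is reported precisely with probability at least $w>0$. We prove that if

$$w\ \ge\ \frac{k-2}{2k-2},$$

then the updates converge to the maximum likelihood distribution, from every prior and in every order that preserves the frequencies. The constant is sharp. For every smaller $w>0$ there are frequencies under which ignorance stays bounded away from zero, in every such order and from every non-probabilistic prior of positive inertia. The same threshold holds for every conditioning rule between exact conditioning of sets of probabilities and interval arithmetic. For each $0<w<1/2$, with suitably large reports, the order of arrival can decide between learning the distribution and permanently leaving at least half of the mass on composite propositions.

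*Keywords:* Dempster–Shafer theory; Updating evidence; Fagin–Halpern conditional; Credal sets; Coarse data; Order of evidence

## 1. Introduction

Dempster–Shafer (DS) theory [1,2] is valued for its ability to represent ignorance separately from chance. A knowledge base that uses it should also be able to shed its ignorance once enough evidence has arrived.

For example, consider a decision node that estimates the proportions of different vehicle types on a road. Some sensor reports identify a type exactly, while others give only a list of candidates. Kulasekere, Premaratne, Dewasurendra, Shyu and Bauer [3] proposed that a report $A$ be absorbed through

$$\mathrm{Bel}_A(B)=\alpha\,\mathrm{Bel}(B)+\beta\,\mathrm{Bel}(B\,|\,A),\qquad \alpha+\beta=1, \tag{1}$$

where the conditional is that of Fagin and Halpern (FH) [4]. Their proportional inertia based (PI-based) strategy takes $\alpha=N/(N+1)$ when the knowledge base rests on $N$ pieces of evidence. Does such a node learn the proportions? Does it eventually forget its prior, and the order in which the reports arrived?

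The limit of (1) is computed in [3] when a single proposition is repeated, and non-commutativity is singled out there as a critical unresolved issue. The loss of information under successive FH conditioning is studied in [4–6], and dilation under it in [7]. The strategy is extended to streams of general bodies of evidence in [8]. Consensus theorems are known for a related update that conditions the incoming evidence [9]. General results on monotone updates of sets of probabilities give a path-independent limit provided that two envelope iterations coalesce [10]. To our knowledge, none of this work determines when ignorance disappears under (1).

The probabilistic case is well understood. There, PI-based updating is the quasi-Bayes recursion of [11,12], whose consistency for finite mixtures is proved in [13]. Its limit solves Turnbull's self-consistency equations [14], and any positive rate of precise reports on each state suffices.

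In this paper we show that an imprecise prior behaves differently, however slight its imprecision. Reports with three or more elements can multiply ignorance faster than averaging removes it. For reports with at most $k$ elements, the least rate of precise reporting that guarantees learning is exactly $(k-2)/(2k-2)$, with any positive rate sufficing when $k=2$ (Theorem 7). This threshold is unchanged if one keeps the exact set of probabilities, or if one conditions by interval arithmetic. At or above it, the effect of order is transient. Below it, the effect can be permanent (Corollary 12 and Theorem 14). The main step is a nonlinear inequality (Lemmas 9 and 10) that excludes every self-sustaining state of ignorance, large or small.

## 2. Preliminaries

Throughout, $\Theta$ is a finite frame of discernment, and we write $\theta$ for $\{\theta\}$ when no confusion can arise. For a vector $x$ indexed by $\Theta$, put $x(A)=\sum_{\theta\in A}x(\theta)$. The set of probability mass functions (pmfs) concentrated on $A$ is $\Delta(A)$.

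A *credal set* $K$ is a nonempty compact convex set of pmfs. Its diameter in the $\ell^1$ norm is $\operatorname{diam}K$, and

$$l_K(\theta)=\min_{Q\in K}Q(\theta),\qquad u_K(\theta)=\max_{Q\in K}Q(\theta).$$

Linear combinations of sets are taken elementwise.

**Definition 1** (*Belief and plausibility*). A *basic belief assignment* (BBA) $m$ is a pmf on the nonempty subsets of $\Theta$. Its belief and plausibility functions are $\mathrm{Bel}(B)=\sum_{F\subseteq B}m(F)$ and $\mathrm{Pl}(B)=\sum_{F\cap B\ne\emptyset}m(F)$. It is *vacuous* if $m(\Theta)=1$.

We identify a belief function with the credal set of pmfs that dominate it. This set equals $\sum_F m(F)\Delta(F)$ [1], so the identification respects convex combinations. Its diameter is $2\max_B[\mathrm{Pl}(B)-\mathrm{Bel}(B)]$, which is twice the length of the longest uncertainty interval.

## 3. Conditioning rules

**Theorem 2** [4,5]. *If $\mathrm{Bel}(A)>0$, the lower envelope of the pmfs $Q(\cdot\,|\,A)$, with $Q\ge\mathrm{Bel}$, is a belief function. It satisfies*

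$$\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(A\cap B)}{\mathrm{Bel}(A\cap B)+\mathrm{Pl}(A-B)},\qquad 
\mathrm{Pl}(B|A)=\frac{\mathrm{Pl}(A\cap B)}{\mathrm{Pl}(A\cap B)+\mathrm{Bel}(A-B)}. \tag{2}$$

To admit arbitrary priors, we put $m(A|A)=1$ when $\mathrm{Bel}(A)=0$. Our main theorem uses only two properties of this conditional.

**Definition 3** (*Sound and interval-bounded rules*). A *conditioning rule* assigns to a credal set $K$ and a nonempty $A\subseteq\Theta$ a credal set $K|A\subseteq\Delta(A)$. It need only be defined on a class of credal sets closed under the rule and under convex combinations.

(i) The rule is *sound* if $Q(\cdot\,|A)\in K|A$ whenever $Q\in K$ and $Q(A)>0$.

(ii) The rule is *interval-bounded* if, whenever $l=l_K$ is strictly positive and $u=u_K$, every $Q\in K|A$ satisfies

$$\frac{l(\theta)}{l(\theta)+u(A-\theta)}\le Q(\theta)\le\frac{u(\theta)}{u(\theta)+l(A-\theta)}\qquad\forall\theta\in A. \tag{3}$$

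Here $u(A-\theta)$ and $l(A-\theta)$ are sums of singleton bounds.

**Lemma 4.** *FH conditioning is sound and interval-bounded.*

**Proof.** Soundness follows from Theorem 2 and our convention. For (3), use (2) with $B=\{\theta\}$, together with the subadditivity of $\mathrm{Pl}$ and the superadditivity of $\mathrm{Bel}$. □

The smallest rule with both properties conditions each member of $K$; this is the generalized Bayes rule [15]. The largest retains every pmf allowed by (3), in the spirit of probability intervals [16].

## 4. Updating with a stream of evidence

### 4.1. Updating strategy

**Definition 5** (*Stream and updates*). A *stream* gives weights $r_t(A)\ge0$ to the nonempty propositions at times $t=1,2,\dots$, with $r_t=\sum_A r_t(A)>0$. Given a prior $K_0$ and an *inertia* $N_0\ge0$, put $N_t=N_{t-1}+r_t$ and

$$N_tK_t=N_{t-1}K_{t-1}+\sum_A r_t(A)\,(K_{t-1}|A). \tag{4}$$

The stream has *frequencies* $q$ if $N_t\to\infty$, $r_t/N_t\to0$, and $N_t^{-1}\sum_{j\le t}r_j(A)\to q(A)$ for all $A$.

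With FH conditioning and one report $A_t$ at each time, (4) is (1) with $\beta=r_t/N_t$. The choice $r_t=1$ is PI-based updating, and independent reports with law $q$ then have frequencies $q$ almost surely. Several propositions at each time give the update of [8].

Suppose that $q(\theta)>0$ for all $\theta$. The log-likelihood $\sum_A q(A)\log Q(A)$ is then strictly concave in $Q$, and its maximizer $P$ is strictly positive. It is the unique positive pmf satisfying the self-consistency equations [14]

$$\sum_{A\ni\theta}\frac{q(A)}{P(A)}=1\qquad\forall\theta\in\Theta. \tag{5}$$

Thus $q$ is the law of a report obtained by drawing $\theta$ from $P$ and then reporting $A\ni\theta$ with probability $q(A)/P(A)$. This is *coarsening at random* [17,18]. Conversely, if reports are generated by coarsening at random, the true distribution satisfies (5) and so equals $P$.

**Definition 6** (*Precision*). If $q(\theta)>0$ for all $\theta$, the *precision* of $q$ is $w=\min_\theta q(\theta)/P(\theta)$.

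The precision is the least probability with which a state is reported exactly. For $|\Theta|=n\ge k\ge2$, let $q_{n,k,w}$ spread mass $w$ uniformly over the singletons and mass $1-w$ uniformly over the $k$-element sets. Its $P$ is uniform and its precision is $w$.

**Theorem 7** (*Precision threshold*). *Let $k\ge2$ and $w_k=(k-2)/(2k-2)$.*

(i) *Let $q$ vanish on sets with more than $k$ elements and have precision $w>0$ with $w\ge w_k$. For every interval-bounded rule, every prior and inertia, and every stream with frequencies $q$,*
$$\max_{Q\in K_t}\|Q-P\|_1\to0.$$

(ii) *Let $0<w<w_k$. For every sufficiently large $n$ there is $c=c(n,k,w)>0$ with the following property. For every sound rule, every prior containing more than one pmf, every inertia $N_0>0$, and every stream with frequencies $q_{n,k,w}$,*
$$\liminf_{t\to\infty}\operatorname{diam}K_t\ge c.$$

By Lemma 4, both parts apply to the strategy (1). Since $w_k$ increases to $1/2$, precision $1/2$ suffices for reports of any size, and no smaller constant does.

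Some of the proofs divide time into *blocks*. Fix a small $\zeta>0$, and let $t'$ be the first time at which $N_{t'}\ge(1+\zeta)N_t$. As $t\to\infty$, Definition 5 gives

$$\frac{N_{t'}}{N_t}\to1+\zeta,\qquad \frac1{N_t}\sum_{t<j\le t'}r_j(A)\to\zeta q(A). \tag{6}$$

### 4.2. Probabilistic BBAs

The next lemma is a deterministic form of the known consistency result for probabilistic priors. Its proof is the usual Kullback–Leibler argument; compare [13].

**Lemma 8.** *Let a stream have frequencies of positive precision. Suppose that the pmfs $P_t$ are eventually bounded away from zero, and that for large $t$*

$$N_tP_t=N_{t-1}P_{t-1}+\sum_A r_t(A)\,[P_{t-1}(\cdot\,|A)+o(1)]. \tag{7}$$

*Then $P_t\to P$.*

**Proof.** Put

$$V(Q)=\sum_\theta P(\theta)\log\frac{P(\theta)}{Q(\theta)},\qquad \psi(Q)=\sum_A q(A)\frac{P(A)}{Q(A)}-1.$$

By (5), $\sum_A q(A)Q(A)/P(A)=1$. Jensen's inequality therefore gives $\psi(Q)\ge0$. Equality forces $Q=P$, because every singleton has positive frequency. From (7),

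$$V(P_j)-V(P_{j-1})=-\sum_A\frac{r_j(A)}{N_j}\left[\frac{P(A)}{P_{j-1}(A)}-1+o(1)\right].$$

Within a block, $P_j=P_t+O(\zeta)$. Hence (6) yields

$$V(P_{t'})-V(P_t)=-\zeta\psi(P_t)+O(\zeta^2)+o(1).$$

Fix $\eta>0$. By compactness, $\psi(P_t)$ is bounded away from zero when $t$ is large and $V(P_t)\ge\eta$. For small $\zeta$, every late block that starts with $V\ge\eta$ thus lowers $V$ by a fixed amount. Within any late block $V$ changes by $O(\zeta)$. So $\limsup V(P_t)\le\eta+O(\zeta)$, and we may let $\zeta$ and then $\eta$ tend to zero. □

It follows that, for a sound rule and positive precision,

$$\operatorname{dist}(P,K_t)\to0. \tag{8}$$

Indeed, $K|\theta$ is the point mass at $\theta$, so $\liminf l_{K_t}(\theta)\ge q(\theta)>0$. Choose a member of $K_t$ at a late time and continue it by (7) without the error term. Soundness keeps it in the credal sets, and Lemma 8 applies.

### 4.3. Precision at or above the threshold

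We begin with the scalar inequality that produces the constant $w_k$.

**Lemma 9.** *Let $k\ge3$ and $\kappa=1-2/k$. For $s,\Gamma\ge0$, put*

$$g(s)=\frac{s(1-\kappa s)}{1+2s/k},\qquad \sigma=\min\left\{1,\frac{2\Gamma}{k+\Gamma}\right\},$$

$$J(s,\Gamma)=\frac{\kappa s^2}{1+2s/k}-(\Gamma-2\sigma)g(s)+\Gamma+\frac{\kappa\Gamma^2}{1+\Gamma}-(1-\sigma)^2\Gamma(1+s)-k\sigma^2 .$$

*Then $g(s)\le s/(1+s)$, and $J(s,\Gamma)>0$ except that $J(0,0)=0$.*

**Proof.** The bound on $g$ follows from $(1-\kappa s)(1+s)=1+2s/k-\kappa s^2$. The claim about $J$ is immediate when $\Gamma=0$.

(i) *Case $0<\Gamma\le k$.* Here $\Gamma(2-\sigma)=k\sigma$, which gives

$$\Gamma-(1-\sigma)^2\Gamma=k\sigma^2,\qquad 2\sigma=(1-\kappa)\Gamma(2-\sigma).$$

Put $x=2\Gamma/(k(1+\Gamma))$. Since $g(s)=s-s^2/(1+2s/k)$, we have

$$J=\frac{Us^2}{1+2s/k}-Vs+W,$$

where

$$\begin{aligned}
U&=\kappa+\Gamma-2\sigma=(1+\Gamma)[\kappa-x(1-\sigma)],\\
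V&=\Gamma-2\sigma+(1-\sigma)^2\Gamma=\Gamma[2\kappa-(1+\kappa)\sigma+\sigma^2],\\
W&=\kappa\Gamma^2/(1+\Gamma).
\end{aligned}$$

Thus $(1+2s/k)J=(U-2V/k)s^2-(V-2W/k)s+W$. As $W>0$, it suffices to show that the discriminant of this polynomial is negative.

Let $y=\sigma(1-\sigma)+\kappa(\sigma-x)$, so that $V+2W/k=\Gamma(2\kappa-y)$. The discriminant is

$$(V+2W/k)^2-4UW=\Gamma^2\left[y^2-4\kappa(\sigma-x)(1-\sigma+\kappa)\right]. \tag{9}$$

Now $1/x-1/\sigma=(k-1)/2\ge1$, so $\sigma-x\ge\sigma^2/(1+\sigma)$. Consequently

$$0<y\le\sigma(1-\sigma+\kappa),\qquad \frac{\sigma y}{\sigma-x}\le1-\sigma^2+\kappa\sigma\le\frac54<4\kappa .$$

Together these give $y^2\le\sigma y(1-\sigma+\kappa)<4\kappa(\sigma-x)(1-\sigma+\kappa)$. So (9) is negative.

(ii) *Case $\Gamma>k$.* On $[k,\infty)$ we have $\sigma=1$, and $J$ increases with $\Gamma$ because $g(s)<1$. Hence $J(s,\Gamma)\ge J(s,k)>0$. □

We can now exclude any nontrivial system of intervals around $P$ that is able to sustain itself.

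**Lemma 10.** *Let $q$ be as in Theorem 7(i). Suppose that the vectors $l,u$ satisfy $0<l\le P\le u$ and*

$$\sum_{A\ni\theta}\frac{q(A)}{l(\theta)+u(A-\theta)}\ \le\ 1\ \le\ \sum_{A\ni\theta}\frac{q(A)}{u(\theta)+l(A-\theta)}\qquad\forall\theta\in\Theta. \tag{10}$$

*Then $l=u=P$.*

**Proof.** (i) *Case $k=2$.* Subtract (5) from each inequality in (10). Multiply the first by $P(\theta)-l(\theta)$ and the second by $u(\theta)-P(\theta)$, and sum over $\theta$. Collecting terms with the same denominator gives

$$\sum_\theta\frac{q(\theta)}{P(\theta)}\left[\frac{(P(\theta)-l(\theta))^2}{l(\theta)}+\frac{(u(\theta)-P(\theta))^2}{u(\theta)}\right]
+\sum_{\theta\ne\vartheta}\frac{q(A)}{P(A)}\,\frac{(P(A)-l(\theta)-u(\vartheta))^2}{l(\theta)+u(\vartheta)}\le0 .$$

The second sum runs over ordered pairs, with $A=\{\theta,\vartheta\}$. Every term must vanish, so $l=u=P$.

(ii) *Case $k\ge3$.* Write

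$$l(\theta)=(1-a_\theta)P(\theta),\qquad u(\theta)=(1+c_\theta)P(\theta),\qquad s_\theta=\frac{a_\theta}{1-a_\theta}.$$

Remove the guaranteed share of precise reports by setting

$$\mu(\theta)=\frac{q(\theta)-w_kP(\theta)}{1-w_k}\ge0,\qquad \mu(A)=\frac{q(A)}{1-w_k}\quad(|A|\ge2).$$

By (5), the numbers $\mu(A)/P(A)$ form a pmf on the sets $A\ni\theta$. Denote its expectation by $\mathbb E_\theta$. Put

$$D^+_{\theta,A}=\frac{l(\theta)+u(A-\theta)}{P(A)},\qquad D^-_{\theta,A}=\frac{u(\theta)+l(A-\theta)}{P(A)}.$$

Since $w_k/(1-w_k)=\kappa$, the inequalities (10) become

$$\mathbb E_\theta\frac1{D^+_{\theta,A}}\le1-\kappa s_\theta,\qquad \mathbb E_\theta\frac1{D^-_{\theta,A}}\ge1+\frac{\kappa c_\theta}{1+c_\theta}. \tag{11}$$

The first implies $\kappa s_\theta<1$, so $0\le g(s_\theta)\le a_\theta$ by Lemma 9. By Jensen's inequality it also implies

$$\mathbb E_\theta[D^+_{\theta,A}-1]\ge\frac{\kappa s_\theta}{1-\kappa s_\theta}. \tag{12}$$

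Multiply (12) by $P(\theta)g(s_\theta)$, multiply the second inequality in (11) by $P(\theta)c_\theta$, and sum over $\theta$. We obtain

$$\sum_A\mu(A)E_A\le0, \tag{13}$$

where, with $\pi_\theta=P(\theta|A)$,

$$E_A=\sum_{\theta\in A}\pi_\theta\left[\frac{\kappa s_\theta^2}{1+2s_\theta/k}-g(s_\theta)(D^+_{\theta,A}-1)+c_\theta+\frac{\kappa c_\theta^2}{1+c_\theta}-\frac{c_\theta}{D^-_{\theta,A}}\right].$$

We show that each $E_A$ with $|A|\le k$ is nonnegative. Fix such an $A$, and put

$$\Gamma=\sum_{\theta\in A}\pi_\theta c_\theta,\qquad b=\sum_{\theta\in A}\pi_\theta(1-a_\theta),\qquad e_\theta=\pi_\theta(a_\theta+c_\theta).$$

Then $D^+_{\theta,A}=1+\Gamma-e_\theta$ and $D^-_{\theta,A}=b+e_\theta$. Take $\sigma$ as in Lemma 9. For $e>0$, the arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$e\ge2\sigma-\frac{\sigma^2}{e},\qquad \frac1{b+e}\le\frac{(1-\sigma)^2}{b}+\frac{\sigma^2}{e}.$$

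Since $\pi_\theta(g(s_\theta)+c_\theta)\le e_\theta$, it follows that

$$\pi_\theta g(s_\theta)e_\theta-\frac{\pi_\theta c_\theta}{b+e_\theta}\ \ge\ 2\sigma\pi_\theta g(s_\theta)-\frac{(1-\sigma)^2\pi_\theta c_\theta}{b}-\sigma^2 . \tag{14}$$

This also holds when $e_\theta=0$, since then $g(s_\theta)=c_\theta=0$. By convexity,

$$\frac1b\le\sum_{\theta\in A}\pi_\theta(1+s_\theta),\qquad \sum_{\theta\in A}\frac{\pi_\theta c_\theta^2}{1+c_\theta}\ge\frac{\Gamma^2}{1+\Gamma}.$$

Sum (14) over the at most $k$ elements of $A$ and use these two bounds. The result is

$$E_A\ge\sum_{\theta\in A}\pi_\theta J(s_\theta,\Gamma).$$

By Lemma 9, $E_A\ge0$, with equality only if $a_\theta=c_\theta=0$ throughout $A$. By (13), equality holds whenever $\mu(A)>0$. These sets cover $\Theta$, so $l=u=P$. □

**Proof of Theorem 7(i).** Let $l(\theta)=\liminf l_{K_t}(\theta)$ and $u(\theta)=\limsup u_{K_t}(\theta)$. Iterating (4) gives

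$$N_tl_{K_t}(\theta)=N_0l_{K_0}(\theta)+\sum_{j\le t}\sum_{A\ni\theta}r_j(A)\,l_{K_{j-1}|A}(\theta),$$

and the same identity holds for the upper bounds. In particular $l(\theta)\ge q(\theta)>0$, so (3) applies at all late times. The bounds in (3) are continuous and monotone in each argument. Therefore

$$l(\theta)\ge\sum_{A\ni\theta}\frac{q(A)\,l(\theta)}{l(\theta)+u(A-\theta)},\qquad u(\theta)\le\sum_{A\ni\theta}\frac{q(A)\,u(\theta)}{u(\theta)+l(A-\theta)},$$

which is (10).

Now replace $l$ by $\min\{l,P\}$ and $u$ by $\max\{u,P\}$. The first inequality in (10) survives. If $l(\theta)$ is unchanged, its denominators can only increase. Otherwise the new denominators are at least $P(A)$, and (5) applies. The second inequality survives by the symmetric argument.

Lemma 10 shows that both new vectors equal $P$. The original vectors thus satisfy $P\le l\le u\le P$. □

### 4.4. Precision below the threshold

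**Proof of Theorem 7(ii).** Since $w<w_k$, we have $2(1-w)(k-1)/k>1$. For all sufficiently large $n$, therefore,

$$\rho=(1-w)\,\frac{2(k-1)}{k}\,\binom{n-k}{k-1}\Big/\binom{n-1}{k-1}>1 .$$

Fix such an $n$. The constants in $O(\cdot)$ below depend only on $n,k,w$.

For a function $f$ on $\Theta$, let $\omega(f;K)$ be the difference between its largest and smallest expectations over $K$. Define

$$f_{\theta,A}=1_\theta-\tfrac1k1_A,\qquad \Omega(K)=\sum_{|A|=k}\ \sum_{\theta\in A}\omega(f_{\theta,A};K).$$

The functional $\Omega$ is additive under nonnegative linear combinations of sets. The functions $f_{\theta,A}$ and the constants span all functions on $\Theta$, so $\Omega(K)$ and $\operatorname{diam}K$ agree up to constant factors. By (4), $N_t\Omega(K_t)$ is nondecreasing. In particular $\Omega(K_t)>0$ for all $t$.

Let $|B|=k$ and $\vartheta\in B$. There are $\binom{n-k}{k-1}$ sets $A$ of size $k$ with $A\cap B=\{\vartheta\}$. For each of them, $f_{\theta,A}$ coincides on $B$ with $f_{\theta,A}(\vartheta)1_\vartheta$, and $\sum_{\theta\in A}|f_{\theta,A}(\vartheta)|=2(k-1)/k$. Hence

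$$\Omega(K|B)\ge\frac{2(k-1)}k\binom{n-k}{k-1}\sum_{\vartheta\in B}\omega(1_\vartheta;K|B). \tag{15}$$

Consider a late block whose initial set $K_t$ lies within distance $\zeta$ of $P$. For $t\le j\le t'$, the set $K_j$ contains $\lambda K_t+(1-\lambda)R$ for some pmf $R$, where $\lambda=N_t/N_j=1-O(\zeta)$. This subset lies within $O(\zeta)$ of $P$.

The gradient of $Q\mapsto Q(\vartheta)/Q(B)$ at $P$ is $f_{\vartheta,B}/P(B)$. Apply soundness and the mean value theorem to pairs of points of the subset. This gives

$$\omega(1_\vartheta;K_j|B)\ge\frac{\omega(f_{\vartheta,B};K_t)}{P(B)}-O(\zeta)\,\Omega(K_t). \tag{16}$$

Note that $q(B)/P(B)=(1-w)/\binom{n-1}{k-1}$. Summing (4) over the block and using (6), (15) and (16), we get

$$N_{t'}\Omega(K_{t'})\ge N_t\Omega(K_t)\,[1+\rho\zeta-O(\zeta^2)-o(1)].$$

Fix $\zeta$ small enough, depending only on $n,k,w$. On every sufficiently late block of this kind,

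$$\Omega(K_{t'})\ge\left[1+\tfrac12(\rho-1)\zeta\right]\Omega(K_t). \tag{17}$$

By (8), there is $c_0=c_0(n,k,w)>0$ such that, at late times, $\Omega(K_t)\le c_0$ places $K_t$ within distance $\zeta$ of $P$. On any late block, monotonicity of $N_j\Omega(K_j)$ gives $\Omega(K_j)\ge\Omega(K_t)/2$.

Along the endpoints of consecutive blocks, (17) thus forces $\Omega$ to exceed $c_0$ at some point and to stay above $c_0/2$ afterwards. Therefore $\liminf\Omega(K_t)\ge c_0/4$. □

For FH conditioning without precise reports, there is also an exact monotonicity law.

**Lemma 11.** *Suppose that $\mathrm{Bel}(\theta)>0$ for all $\theta$, that $|A|\ge2$, and that $0<\alpha\le1$. The update (1) does not decrease $\prod_\theta\mathrm{Pl}(\theta)/\mathrm{Bel}(\theta)$. If $|A|=2$, it preserves this product.*

**Proof.** By (2), the product is multiplied by

$$\prod_{\theta\in A}\frac{\alpha+\beta/[\mathrm{Pl}(\theta)+\mathrm{Bel}(A-\theta)]}{\alpha+\beta/[\mathrm{Bel}(\theta)+\mathrm{Pl}(A-\theta)]}.$$

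Let $\theta\ne\vartheta$ belong to $A$. A focal element that contains $\theta$ or lies in $A-\theta$ either equals $\{\vartheta\}$ or meets $A-\vartheta$. So

$$\mathrm{Pl}(\theta)+\mathrm{Bel}(A-\theta)\le\mathrm{Bel}(\vartheta)+\mathrm{Pl}(A-\vartheta),$$

with equality if $|A|=2$. Now match numerators to denominators by a cyclic permutation of $A$. □

Without precise reports, then, repeated use of (1) with $\alpha>0$ cannot take a non-probabilistic prior with positive singleton masses to a strictly positive pmf, even in the limit.

### 4.5. Order of the evidence

In this subsection we use PI-based FH updating, a vacuous prior, and independent reports with law $q$. Almost surely each possible report occurs infinitely often, so any two typical streams are rearrangements of each other.

**Corollary 12.** *Under the hypotheses of Theorem 7(i), $\mathrm{Bel}_t\to P$ almost surely. For the frequencies of Theorem 7(ii) and $N_0=0$, each of the events $\mathrm{Bel}_t\to P$ and $\liminf\operatorname{diam}K_t>0$ has positive probability.*

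**Proof.** The first claim is Theorem 7(i). For the second, suppose that the first $n$ reports are the $n$ singletons. Then $\mathrm{Bel}_n$ is a positive pmf, FH conditioning reduces to Bayes' rule, and Lemma 8 applies. If instead the first report is a $k$-element set $A$, then $K_1=\Delta(A)$ and Theorem 7(ii) applies from time 1. □

In that argument the convergent runs are exactly probabilistic, which a vacuous prior of positive inertia rules out. We next show that a permanent effect of order does not depend on this feature.

Call a finite system of linear inequalities $\varphi_i(\mathrm{Bel})\le c_i$ *trapping* if there are numbers $d_i(A)$ such that:

1. $\varphi_i(\mathrm{Bel}(\cdot\,|A))\le d_i(A)$ whenever $\mathrm{Bel}$ satisfies the system and $q(A)>0$;
2. $\sum_A q(A)d_i(A)<c_i$ for every $i$.

**Lemma 13.** *Consider a trapping system. Suppose that, for some $\delta>0$, there are arbitrarily long initial segments of positive probability after which $\varphi_i(\mathrm{Bel})\le c_i-\delta$ for all $i$. Then with positive probability the system holds at all late times.*

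**Proof.** Decrease $\delta$ so that $\sum_A q(A)d_i(A)\le c_i-\delta$ as well. After a segment of length $t_0$, let $S_i(j)$ be the centered sum of $d_i$ over the next $j$ reports.

By the strong law, $\sup_{i,j}[S_i(j)-\delta j]$ is almost surely finite, and its law does not depend on $t_0$. For a long enough segment it is therefore at most $\delta N_{t_0}$ with positive probability. On that event, induction on $t\ge t_0$ gives

$$N_t\varphi_i(\mathrm{Bel}_t)\le N_t(c_i-\delta)+S_i(t-t_0)\le N_tc_i.\qquad\square$$

**Theorem 14** (*Permanent effect of order*). *For every $0<w<1/2$ there are a finite frame and a law $q$ of precision $w$ with the following property. For PI-based FH updating from the vacuous prior, with any $N_0\ge0$ and independent reports of law $q$, both of these events have positive probability:*

(i) $\mathrm{Bel}_t\to P$;

(ii) $\mathrm{Bel}_t(\theta)\le P(\theta)/2$ *for all $\theta$ and all large $t$.*

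**Proof.** Put $v=1-w$, $z=(1-2w)/4$ and $H=2/w$. Choose integers $L\ge1+z^{-2}$ and $M>L^2/z$, and put $\eta=1/(L(1+H))$.

Let $\Theta$ consist of one *heavy* group and $L$ *light* groups, each with $M$ elements. Set $P(\theta)=(1-L\eta)/M$ on heavy elements and $P(\theta)=\eta/M$ on light ones. A *transversal* is a set with one element from each group, so its probability is $1/M$.

Put $q(\theta)=wP(\theta)$ and spread the remaining mass $v$ uniformly over the transversals. Those containing a given element have total frequency $v/M$. Hence (5) holds and the precision is $w$.

(i) Put $h_\theta=1$ on heavy elements and $h_\theta=H$ on light ones. Let $\mathcal B(\delta)$ be the system

$$\mathrm{Bel}(\theta)\ge(1-\delta h_\theta)P(\theta),\qquad \mathrm{Pl}(\theta)\le(1+\delta h_\theta)P(\theta)\qquad\forall\theta .$$

Assume this system, let $A\ni\theta$ be a transversal, and put $\pi=P(\cdot\,|A)$. By (3), the relative errors of $\mathrm{Bel}(\theta|A)$ and $\mathrm{Pl}(\theta|A)$ with respect to $\pi_\theta$ are at most

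$$\delta\Big[(1-\pi_\theta)h_\theta+\sum_{\vartheta\in A-\theta}\pi_\vartheta h_\vartheta\Big]+O(\delta^2).$$

The bracket equals $L\eta(1+H)=1$ for heavy $\theta$, and is at most $H+2$ for light $\theta$. In both cases, $v$ times the bracket is at most $(1-w^2)h_\theta$. Singleton reports contribute no error. So there is $\delta_0>0$ such that, for $\delta\le\delta_0$, the $q$-averages of these bounds satisfy $\mathcal B((1-w^2/2)\delta)$.

In particular $\mathcal B(\delta_0)$ is trapping. Long initial segments of singletons, in proportions close to $P$, bring the belief function arbitrarily close to $P$. By Lemma 13, $\mathcal B(\delta_0)$ holds at all late times with positive probability.

If $\mathcal B(\delta)$ holds at all late times, with $0<\delta\le\delta_0$, then convergence of the frequencies shows that $\mathcal B((1-w^2/4)\delta)$ does too. Iterating gives $\mathrm{Bel}_t\to P$.

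(ii) Consider the following system, for all transversals $A$, all $\theta\in A$ and all light $\vartheta$:

$$\mathrm{Bel}(\theta)\le\frac{P(\theta)}2,\quad \mathrm{Bel}(A)\le\frac1{2M},\quad \mathrm{Pl}(\vartheta)\ge\frac zM,\quad \mathrm{Pl}(A-\theta)\ge\frac1{2zM}. \tag{18}$$

Under (18), for a transversal $B$, any $\theta\in B$ and any light $\vartheta\in B$, we have

$$\mathrm{Bel}(\theta|B)\le zMP(\theta),\qquad \mathrm{Pl}(\vartheta|B)\ge\frac z{z+1/2}>\frac zv .$$

These follow from (2), and also hold under our convention when $\mathrm{Bel}(B)=0$. Their $q$-averages improve each inequality in (18) strictly:

1. For $\mathrm{Bel}(\theta)$, the average is at most $(w+z)P(\theta)<P(\theta)/2$.
2. For $\mathrm{Bel}(A)$, reports meeting $A$ in one element contribute at most $(w+z)/M$. Those meeting it in two or more have total frequency at most $\binom{L+1}{2}M^{-2}<z/M$. The sum is less than $1/(2M)$.
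3. For $\mathrm{Pl}(\vartheta)$, the average exceeds $(v/M)(z/v)=z/M$.
4. The set $A-\theta$ has at least $L-1$ light elements. For each, the transversals meeting $A$ in that element alone have total frequency $(v/M)(1-1/M)^L\ge v/(2M)$. So the average for $\mathrm{Pl}(A-\theta)$ exceeds $(L-1)z/(2M)\ge1/(2zM)$.

Thus (18) is trapping.

Take an initial segment consisting of all the transversals, each equally often. During it no proper subset of a transversal has positive belief, so conditioning on $B$ puts all mass on $B$. The resulting BBA is a mixture of the vacuous BBA and the uniform BBA on transversals. Both of these have

$$\mathrm{Bel}(\theta)=0,\quad \mathrm{Bel}(A)\le M^{-L-1},\quad \mathrm{Pl}(\vartheta)\ge1/M,\quad \mathrm{Pl}(A-\theta)\ge L/(2M).$$

The mixture therefore satisfies (18) with a margin independent of the length of the segment. Lemma 13 completes the proof. □

### 4.6. Linear combination weights

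The threshold also tells us how far imprecise reports must be discounted.

**Corollary 15.** *Let reports be independent with law $q$ and have at most $k\ge3$ elements. Suppose that $q(\theta)=wP(\theta)>0$ for every $\theta$, where $w<1$. Use FH conditioning with $N_0>0$, giving weight $1$ to each precise report and weight $r>0$ to each other report. Then $\mathrm{Bel}_t\to P$ almost surely, for all frames, all such $q$ and all priors, if and only if*

$$r\le\frac k{k-2}\cdot\frac w{1-w}.$$

**Proof.** The weighted frequencies satisfy (5) with the same $P$, and their precision is $\tilde w=w/(w+r(1-w))$. The stated inequality is equivalent to $\tilde w\ge w_k$. The weighting turns $q_{n,k,w}$ into $q_{n,k,\tilde w}$, so both directions follow from Theorem 7. □

Alternatively, one may give up soundness. Dempster's conditional [2] is $m(F\|A)=\sum_{G:\,G\cap A=F}m(G)/\mathrm{Pl}(A)$ for $F\ne\emptyset$. We put $m(A\|A)=1$ if $\mathrm{Pl}(A)=0$.

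**Lemma 16.** *With Dempster's conditional in (4), $\mathrm{Bel}_t\to P$ for every prior belief function and every stream whose frequencies have positive precision.*

**Proof.** Since $\liminf\mathrm{Bel}_t(\theta)\ge q(\theta)$, all nonempty sets eventually have plausibility at least some $c>0$. For $\theta\ne\vartheta$, let $C_t$ be the total mass of the sets containing both. Then, for large $t$,

$$N_tC_t=C_{t-1}\Big[N_{t-1}+\sum_{A\supseteq\{\theta,\vartheta\}}\frac{r_t(A)}{\mathrm{Pl}_{t-1}(A)}\Big].$$

The same recursion holds for $\mathrm{Pl}_t(\theta)$, with the sum taken over all $A\ni\theta$. Each late step therefore multiplies $C_t/\mathrm{Pl}_t(\theta)$ by at most $1-c\,r_t(\theta)/N_t$. By (6), $\sum_t r_t(\theta)/N_t=\infty$, so $C_t\to0$.

Thus all composite masses vanish in the limit. The pmfs $P_t(\theta)=\sum_{F\ni\theta}m_t(F)/|F|$ then satisfy (7), and Lemma 8 applies. □

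## 5. Example

Return to the decision node of Section 1, with four vehicle types. Suppose that each singleton is reported with frequency $1/44$ and each three-element list with frequency $10/44$. Then $P$ is uniform, and the precision is $w=1/11<w_3=1/4$.

Table 1 gives a BBA whose masses depend only on the size of a proposition.

**Table 1.** A body of evidence that reproduces itself. In the last column, $B\subseteq A$ and $A$ has three elements.

| Size of $B$ | $m(B)$ | $\mathrm{Bel}(B)$ | $\mathrm{Pl}(B)$ | $\mathrm{Bel}(B\mid A)$ |
|---|---|---|---|---|
| 1 | 7/44 | 7/44 | 16/44 | 1/5 |
| 2 | 2/44 | 16/44 | 28/44 | 1/2 |
| 3 | 1/44 | 28/44 | 37/44 | 1 |

For $|B|=1,2,3$, the quantity $44\sum_A q(A)\mathrm{Bel}(B|A)$ equals, respectively,

$$1+\tfrac{30}5=7,\qquad 2+\tfrac{20}2+\tfrac{20}5=16,\qquad 3+10+\tfrac{30}2=28 .$$

These values reproduce the belief column. Hence:

1. Under the stream $r_t(A)=q(A)$, the BBA never changes. The uncertainty interval of each type stays at $[7/44,\,16/44]$, although the precise reports alone determine the value $11/44$.
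2. A positive probabilistic prior converges to $P$ under the same stream, by Lemma 8.
3. If independent reports are used and lists receive relative weight $0<r\le3/10$, every prior converges to $P$ almost surely, by Corollary 15.

## 6. Conclusion and future research directions

For streams with limiting frequencies and reports of at most $k$ elements, linear conditional updating is guaranteed to learn exactly when the precision is positive and at least $(k-2)/(2k-2)$. In that range, neither the prior nor the non-commutativity noted in [3] affects the limit. Below it, ignorance can sustain itself and the order of the reports can matter permanently.

The persistence of ignorance is not caused by the belief function representation, since it occurs under every sound conditioning rule. It can be prevented by using Dempster's conditional or, when all states are reported precisely at the same rate, by discounting the imprecise reports.

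The threshold is sharp over all frequencies of a given precision and report size. It does not classify individual frequencies below the threshold, and such a classification remains open. We also do not know whether the updates converge for every stream with limiting frequencies, or whether Theorem 14 holds with reports of size at most $k$ for every $0<w<w_k$.

## References

[1] A.P. Dempster, Upper and lower probabilities induced by a multivalued mapping, Annals of Mathematical Statistics 38 (1967) 325–339.

[2] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, Princeton, NJ, 1976.

[3] E.C. Kulasekere, K. Premaratne, D.A. Dewasurendra, M.-L. Shyu, P.H. Bauer, Conditioning and updating evidence, International Journal of Approximate Reasoning 36 (2004) 75–108.

[4] R. Fagin, J.Y. Halpern, A new approach to updating beliefs, in: Uncertainty in Artificial Intelligence 6, Elsevier, 1991, pp. 347–374.

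[5] J.-Y. Jaffray, Bayesian updating and belief functions, IEEE Transactions on Systems, Man and Cybernetics 22 (1992) 1144–1152.

[6] L. Chrisman, Incremental conditioning of lower and upper probabilities, International Journal of Approximate Reasoning 13 (1995) 1–25.

[7] R. Gong, X.-L. Meng, Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox, Statistical Science 36 (2021) 169–190.

[8] T. Wickramarathne, Evidence updating for stream-processing in big-data: robust conditioning in soft and hard data fusion environments, arXiv:1703.06565, 2017.

[9] T.L. Wickramarathne, K. Premaratne, M.N. Murthi, N.V. Chawla, Convergence analysis of iterated belief revision in complex fusion environments, IEEE Journal of Selected Topics in Signal Processing 8 (2014) 598–612.

[10] M. Caprio, M. Chen, S.L. Chau, K. Muandet, Fixed points and envelope dynamics on credal hyperspaces, arXiv:2510.04769.

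[11] A.F.M. Smith, U.E. Makov, A quasi-Bayes sequential procedure for mixtures, Journal of the Royal Statistical Society, Series B 40 (1978) 106–112.

[12] M.A. Newton, Y. Zhang, A recursive algorithm for nonparametric analysis with missing data, Biometrika 86 (1999) 15–26.

[13] R. Martin, J.K. Ghosh, Stochastic approximation and Newton's estimate of a mixing distribution, Statistical Science 23 (2008) 365–382.

[14] B.W. Turnbull, The empirical distribution function with arbitrarily grouped, censored and truncated data, Journal of the Royal Statistical Society, Series B 38 (1976) 290–295.

[15] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, London, 1991.

[16] L.M. de Campos, J.F. Huete, S. Moral, Probability intervals: a tool for uncertain reasoning, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 2 (1994) 167–196.

[17] D.F. Heitjan, D.B. Rubin, Ignorability and coarse data, Annals of Statistics 19 (1991) 2244–2253.

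[18] R.D. Gill, M.J. van der Laan, J.M. Robins, Coarsening at random: characterizations, conjectures, counter-examples, in: Proceedings of the First Seattle Symposium in Biostatistics, Springer, 1997, pp. 255–294.
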